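# Minimal sign representation of the prime function: exponentially many monomials are necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

The threshold density of a Boolean function (BF) is the least number of monomials in a polynomial whose sign equals the function. It counts the input lines that a higher-order neuron needs for that function. The prime function, which decides whether an $n$-bit integer is prime, has served as a benchmark for sign-representation algorithms, and unexpectedly sparse representations of it have been found for $n\le 11$. This paper proves, with no unproved hypothesis and no restriction on the weights, that its threshold density is at least $2^{cn}$ for an absolute constant $c>0$ and all large $n$. An exponential bound also holds for square-freeness and for inputs coded by 0 and 1, and the degree must be linear in $n$. The main step shows that the logarithmically weighted primes have, up to an exponentially small error, the spectrum of a function that is nearly constant on the odd integers. As a by-product, every affine subspace of odd integers with codimension at most $cn$ contains primes. In the other direction, $O(2^n\log n/n)$ monomials suffice.

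**Index terms** — Boolean Function, Sign-Representation, Threshold Density, Higher-Order Neuron, Primality, Walsh Spectrum

## 1 Introduction

A higher-order neuron multiplies subsets of its $\pm1$ inputs, forms a weighted sum of the products, and returns the sign. The least number of products with which it can compute a BF $f$ is the threshold density $\pi(f)$. The density is at most $0.75\times2^n$ (Oztop, 2006), and counting shows that it can reach $0.11\times 2^n$ (see O'Donnell & Servedio, 2003). Counting says nothing about a particular function, and the density of a naturally occurring function is usually unknown.

Oztop (2009) proposed the prime function $P_n$ as such a test case. Sezener and Oztop (2015) ran their heuristic algorithm on it and needed only 8% to 12% of the monomials for $7\le n\le 11$, against about 60% for the earlier algorithm. These figures raise the question of whether primality is really easy for a higher-order neuron. Computation cannot decide this, and the standard lower bound does not help. That bound is the reciprocal of the largest spectral coefficient (Bruck, 1990), and the constant coefficient of $P_n$ tends to 1.

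Several related results are known. Shparlinski (1998) bounded from below the degree and the number of monomials in sign-representations of square-freeness. Allender, Saks, and Shparlinski (2001) proved that primality is not in $\mathrm{AC}^0[p]$ for any prime $p$, by reductions that do not preserve threshold density. Building on Mauduit and Rivat (2010), Bourgain (2013) bounded the spectral coefficients of the Möbius and Liouville functions by $2^{-n^{1/10}}$. For the Möbius function he obtained $2^{-cn/\log^2n}$ under the generalized Riemann hypothesis. Bourgain (2014) controlled the spectrum of the primes up to degree about $n^{4/7}$. Primes with a positive proportion of prescribed digits were counted by Bourgain (2015) and Swaenepoel (2020), and Pozdnyakov (2026) considered linear conditions on the digits. We know of no earlier exponential lower bound on the density of $P_n$.

In this study we prove that, for absolute constants $c,C>0$ and all large $n$,
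$$2^{cn}\ \le\ \pi(P_n)\ \le\ C\,\frac{2^n\log n}{n}.$$
The lower bound is the main result. We do not try to show that the spectral coefficients of the primes are exponentially small. Possible zeros of $L$-functions near 1 stand in the way, and so do frequencies such as $1/(2^k-1)$, which correlate strongly with certain monomials. We show instead that all these obstructions together amount to a small *pointwise* perturbation of a constant. This yields a nonnegative weight on the multiples of 9 that no monomial can distinguish from the primes. The two weights form a single certificate against all small sets of monomials.

## 2 Definitions and tools

In this section we fix the notation, state the published results that we use, and estimate the exponential sums of a monomial. Throughout, $N=2^n$ and $n$ is large. We write $e(t)=e^{2\pi it}$, and $\|t\|$ for the distance from $t$ to $\mathbb Z$. Constants in $O(\cdot)$ and $\ll$ are absolute. We freely use the fact that a positive integer of size $O(N)$ has $N^{o(1)}$ divisors.

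### 2.1 Spectral and sign representation

Let $d_0,d_1,\dots$ be the binary digits of an integer $x\ge0$, and put $x_j=(-1)^{d_j}$. The monomials are $w_A(x)=\prod_{j\in A}x_j$ for $A\subseteq\{0,\dots,n-1\}$. Define
$$\langle F,G\rangle=\frac1N\sum_{0\le x<N}F(x)G(x),\qquad \|F\|_{\rm sp}=\max_A|\langle F,w_A\rangle| .$$
A polynomial $p=\sum_A a_Aw_A$ sign-represents $f$ if $f(x)p(x)>0$ for $0\le x<N$. True is coded by $-1$, so $P_n(x)=-1$ for prime $x$ and $P_n(x)=1$ otherwise.

For $y\in\mathbb Z$, let $\vartheta(y)=\log|y|$ if $|y|$ is an odd prime, and $\vartheta(y)=0$ otherwise. Put
$$S(\alpha)=\sum_{|y|\le2N}\vartheta(y)e(\alpha y).$$
This function is real and even, and $|S|\ll N$. Exchanging $\vartheta$ and the von Mangoldt function $\Lambda$ in the sums below costs only $N^{1/2+o(1)}$.

### 2.2 Results taken from the literature

**Fact 1** (Vinogradov; see Davenport, 2000, Ch. 25). If $\gcd(a,q)=1$ and $|\alpha-a/q|\le q^{-2}$, then
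$$\sum_{y\le X}\Lambda(y)e(\alpha y)\ll\big(Xq^{-1/2}+X^{4/5}+X^{1/2}q^{1/2}\big)\log^4X .$$

**Fact 2** (Vaughan's identity; see Davenport, 2000, Ch. 24). If $|F|\le1$ and $2\le U<N^{1/2}$, then
$$\sum_{x<N}\Lambda(x)F(x)\ll U+n\sum_{m\le U^2}\max_I\Big|\sum_{x\in I,\ m\mid x}F(x)\Big|+\Big|\sum_{m,l>U,\ ml<N}\Lambda(m)b_lF(ml)\Big| .$$
Here $I$ runs over the subintervals of $[1,N)$, and $|b_l|$ is at most the number of divisors of $l$.

**Fact 3** (Gallagher, 1970, in the form of Montgomery & Vaughan, 1975, Lemmas 4.1 and 4.3). There are absolute constants $c_1,c_2>0$ with the following property. Let $\exp(\sqrt{\log X})\le P\le X^{c_1}$. For a primitive character $\chi$ of conductor at most $P$, including the trivial character $\chi=1$, put
$$E_\chi=\max_I\frac1{|I|+X/P}\Big|\sum_{y\in I\text{ prime}}\chi(y)\log y-1_{\chi=1}|I|\Big| ,$$
where $I$ runs over the intervals of integers in $[1,X]$. After at most one *exceptional* character is omitted,
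$$\sum_\chi E_\chi\ll\exp(-c_2\log X/\log P).$$
The exceptional character is real and nontrivial, and its conductor tends to infinity with $P$.

**Fact 4** (Spencer, 1985). Given $k$ vectors in $[-1,1]^N$, some signed sum of them has all its coordinates $O\big(\sqrt{k\log(2+N/k)}\big)$.

### 2.3 Exponential sums of a monomial

Fix $A$. Let $\sigma_j(t)=|\sin\pi t|$ if $j\in A$, and $\sigma_j(t)=|\cos\pi t|$ otherwise. For a window $I=[u,u+\ell)$ of digit positions, put
$$\Phi_I(\beta)=\Big|2^{-\ell}\sum_{0\le z<2^\ell}w_A(2^uz)e(\beta z)\Big|=\prod_{i=0}^{\ell-1}\sigma_{u+i}(2^i\beta),\qquad \Phi=\Phi_{[0,n)} .$$
These functions are even, have period 1, and are at most 1. Parseval's identity gives $\sum_{r\bmod2^\ell}\Phi_I(\beta+r/2^\ell)^2=1$. A window can be split after $h$ positions:
$$\Phi_I(\beta)=\Phi_{[u,u+h)}(\beta)\,\Phi_{[u+h,u+\ell)}(2^h\beta).\tag{1}$$
Parts (a) and (b) of the next lemma go back to Mauduit and Rivat (2010) and Bourgain (2013).

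**Lemma 2.1.** Let $\Sigma_I=\max_\beta\sum_{r\bmod2^\ell}\Phi_I(\beta+r/2^\ell)$, so that $2^\ell\int_0^1\Phi_I\le\Sigma_I$. There is an absolute constant $\varepsilon\in(0,1)$ such that the following hold.

(a) $\max\Phi_I\le2\cdot2^{-|A\cap I|/6}$.

(b) $\Sigma_I\le2\cdot2^{4\ell/9}$.

(c) If $|A\cap I|\le4\varepsilon\ell$, then $\Sigma_I\ll2^{\ell/25}$.

(d) For $s=1,2$,
$$\sum_{r\bmod 2^\ell}\ \max_{|\beta-r/2^\ell|\le2^{1-\ell}}\Phi_I(\beta)^s\ll2^\ell\int_0^1\Phi_I^s .$$
For $s=2$ the right side equals 1.

**Proof.** (a) If $j\in A\cap I$ and $j>u$, then $\sigma_{j-1}(t)\sigma_j(2t)\le4/(3\sqrt3)<2^{-1/3}$. Each factor of $\Phi_I$ belongs to at most two such pairs, so $\Phi_I^2\le2^{-(|A\cap I|-1)/3}$.

(b) Apply (1) and sum first over the $r$ in one class modulo $2^{\ell-h}$. This shows that $\Sigma_I$ is submultiplicative when $I$ is split. Also $\Sigma_I\le2^{\ell/2}$ by Parseval. For $\ell=2$ the sum defining $\Sigma_I$ is
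$$\sigma_{u+1}(2\beta)\sqrt{1+|\sin2\pi\beta|}+\sigma_{u+1}(2\beta+\tfrac12)\sqrt{1+|\cos2\pi\beta|}.$$
By Cauchy–Schwarz this is at most $\sqrt{2+\sqrt2}<2^{8/9}$. Now split $I$ into pairs and at most one single position.

(c) On a block of length $B$ that misses $A$, the product is a normalized Dirichlet kernel, and its $\Sigma$ is $O(B)$. Fix $B$ so large that this is at most $2^{B/50}$, and put $\varepsilon=1/(100B)$. Split $I$ into blocks of length $B$. At most $4\varepsilon\ell+1$ blocks meet $A$ or are incomplete, and each of these contributes a factor at most $2^{B/2}$.

(d) We have $\Phi_I^s=|T|$ for a trigonometric polynomial $T$ of degree below $2^{\ell+1}$. On an interval $V$, $\max|T|\le|V|^{-1}\int_V|T|+\int_V|T'|$. Sum over the intervals and use Bernstein's inequality $\int_0^1|T'|\ll2^\ell\int_0^1|T|$. ∎

## 3 Correlation of the primes with one monomial

We treat the monomials of degree above and below $\varepsilon n$ separately.

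### 3.1 Monomials of high degree

The method here is that of Mauduit and Rivat (2010), and the bilinear estimate is essentially that of Bourgain (2013, Section 2). We give a full proof of the form that we need.

**Lemma 3.1.** There is an absolute $c_3>0$ such that $|\langle\vartheta,w_A\rangle|\le N^{-c_3}$ whenever $|A|>\varepsilon n$.

**Proof.** Write $w=w_A$, and apply Fact 2 with $U=N^{\varepsilon/20}$. On $[0,N)$, the indicator of $\{x\in I: m\mid x\}$ is a combination of functions $e(\alpha x)$ whose coefficients have total modulus $O(n)$. By Lemma 2.1(a), the middle term of Fact 2 is therefore $\ll n^2U^2N^{1-\varepsilon/6}$, which is acceptable.

Put $\rho=\lfloor\kappa n\rfloor$ and $R=2^\rho$, where the constant $0<\kappa\le\varepsilon/200$ will be chosen at the end. Let $M=2^\mu$ and $L=2^\nu$ satisfy $U\le M\le L$ and $N/R\le ML\le4N$. We claim that, whenever $|a_m|,|b_l|\le1$,
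$$\Sigma:=\sum_{1\le m\le M}\sum_{1\le l\le L}a_mb_lw(ml)\ll N^{1+o(1)}R^{-1/2}.\tag{2}$$

This suffices. Split the last sum of Fact 2 into dyadic boxes, and bound trivially those with $ML<N/R$. In each other box, cut the range of $m$ into $D=\lfloor R^{1/4}\rfloor$ equal intervals. On each interval replace the condition $ml<N$ by $m_0l<N$, where $m_0$ is the right endpoint. The omitted products lie in $[N-2N/D,N)$. Applying (2), with the variables exchanged if necessary, gives a total of $N^{1+o(1)}R^{-1/4}$.

*Choosing a window.* Put $\lambda=\mu+2\rho$. Consider the windows $[K,K+\lambda)$ with $K=0$ or $\mu-\rho\le K\le\nu-\rho$. At most $3n/\mu$ of them suffice to cover $[0,n)$. Hence one of them, $I=[K,K+\lambda)$, has $|A\cap I|\ge\varepsilon\mu/3\ge\varepsilon^2n/60$. By Lemma 2.1(a),
$$\Delta:=\max\Phi_I\le2N^{-\varepsilon^2/360}.$$

*Removing the other digits.* Average the sum over $l$ over the shifts $i2^K$ with $0\le i<R$, noting that $R2^K\le L$. Cauchy–Schwarz gives
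$$|\Sigma|^2\ll (ML)^2\Big(\frac1R+\max_{1\le r<R}T_r\Big),\qquad T_r=\frac1{ML}\sum_{l\le L}\Big|\sum_{m\le M}w(ml+mr2^K)\,w(ml)\Big| .$$
Adding $mr2^K$ to $ml$ changes no digit below position $K$. It changes no digit from position $K+\lambda$ on, unless the $\rho$ digits of $ml$ in $[K+\mu+\rho,K+\lambda)$ all equal 1. At most $ML/R$ integers up to $ML$ have that property. So we may replace $w$ by $v=w_{A\cap I}$ in $T_r$, with an error $N^{o(1)}/R$.

*Fourier expansion.* Write $v(x)=\sum_j\hat v_je(jx/2^{K+\lambda})$ with $-2^{K+\lambda-1}<j\le2^{K+\lambda-1}$. Put $F(j)=\Phi_I(j/2^\lambda)$. Summing separately over the $K$ lowest digits gives
$$|\hat v_j|\le F(j)\min(1,2^\lambda/|j|).$$
Let $\tilde v$ be the part of $v$ with $|j|\le2^\lambda R^3$. By Parseval, the mean square of $v-\tilde v$ over a period is $O(R^{-3})$. The period $2^{K+\lambda}$ is at most $MLR$, so $\sum_{x\le2ML}|v-\tilde v|^2\ll ML/R^2$. By Cauchy–Schwarz and the divisor bound, we may replace the two factors $v$ by $\tilde v$ and its conjugate, again with an error $N^{o(1)}/R$.

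Put $E(\beta)=\min(1,1/(M\|\beta\|))$. Summing over $m$ gives
$$T_r\le\frac{N^{o(1)}}R+\sum_{j,j'}F(j)F(j')\,\frac1L\sum_{l\le L}E\Big(\frac{(j-j')l}{2^{K+\lambda}}+\frac{jr}{2^\lambda}\Big),\tag{3}$$
where $j,j'$ run over the retained frequencies.

Write $X\lesssim Y$ for $X\ll R^{C}Y$ with an absolute $C$. Define the height of $s=j-j'$ by $H=2^\lambda/\gcd(s,2^\lambda)$ if $K=0$, and by $H=\max(1,|s|)$ if $K>0$. In both cases $H\lesssim M$. We use three estimates. The first and third rely on the fact that, for $\gamma\ge N^{-2}$, the sum of $E$ over points that are $\gamma$-separated modulo 1 is $\ll1+n/(\gamma M)$.

*(i) The average over $l$ in (3) is $\lesssim1/H$.* If $K=0$, any $H$ consecutive values of $l$ give $1/H$-separated points and contribute $\lesssim1$ to the sum. There are $\lesssim L/H$ such runs.

If $K>0$ and $s\ne0$, put $\gamma=|s|/2^{K+\lambda}\le2R^4/M<1/2$. Any $\lfloor1/\gamma\rfloor$ consecutive values of $l$ contribute $\lesssim1/(\gamma M)$, and there are $O(L\gamma+1)$ such runs. The average is thus $\lesssim1/M+1/(\gamma ML)\lesssim1/H$. The case $s=0$ is trivial.

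*(ii) The sum of $F(j)F(j')$ over the pairs of height at most $2^h$ is $\lesssim2^{8h/9}$.* For $h\ge\lambda$ this follows from Lemma 2.1(b), so let $h<\lambda$.

If $K=0$, then $j$ and $j'$ lie in a common class $a$ modulo $2^{\lambda-h}$. By (1) and Lemma 2.1(b), the sum of $F$ over this class is $\ll2^{4h/9}\Phi_{[h,\lambda)}(a/2^{\lambda-h})$. Square this and sum over $a$ by Parseval.

If $K>0$, then $j$ and $j'$ are both within $2^{h+1}$ of $a2^h$ for some integer $a$ with $|a|\lesssim2^{\lambda-h}$. Split $I$ after $\lambda-h$ positions, and call the first part $I'$. The sum of $F$ over this range of $j$ is
$$\ll2^{4h/9}\max_{|\beta-a/2^{\lambda-h}|\le2^{1-(\lambda-h)}}\Phi_{I'}(\beta).$$
Square this and sum over $a$ by Lemma 2.1(d).

*(iii) For every $\beta$, $\sum_jE(\beta+jr/2^\lambda)\lesssim1$.* Indeed, the range of $j$ splits into $\lesssim1$ runs of length at most $2^\lambda/r$. On each run the points are $2^{-\lambda}$-separated.

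By (i) and (ii), summed over dyadic ranges of $H$, the pairs with $H>1/\Delta$ contribute $\lesssim\Delta^{1/9}$ to (3). There are $O(1/\Delta)$ remaining values of $s$, and by (iii) each contributes $\lesssim\Delta^2$. Therefore $T_r\ll N^{o(1)}/R+R^C\Delta^{1/9}$ with an absolute $C$. Choosing $\kappa$ small enough proves (2). ∎

### 3.2 Monomials of low degree

Let $\mathfrak M(Y)$ be the set of $\alpha\in\mathbb R/\mathbb Z$ such that $\|q\alpha\|\le Y/N$ for some $1\le q\le Y$. The next proof assigns separate digit windows to separate parts of $\alpha$. This device is familiar from Bourgain (2015) and Maynard (2019).

**Lemma 3.2.** If $|A|\le\varepsilon n$ and $Q\le N^{1/100}$ is a power of 2, then
$$\int_{\alpha\notin\mathfrak M(Q)}|S(\alpha)|\,\Phi(\alpha)\,d\alpha\ll n^6Q^{-1/18}.$$

**Proof.** Let $Y=2^y\le N^{1/10}$. By Dirichlet's theorem, each $\alpha$ is within $Y/(qN)$ of a reduced fraction $a/q$ with $q\le N/Y$. If $\alpha\notin\mathfrak M(Y)$ then $q>Y$, and Fact 1 gives
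$$|S(\alpha)|\ll n^4NY^{-1/2}.\tag{4}$$
We next show that
$$N\int_{\mathfrak M(Y)}\Phi\ll n^2Y^{4/9}.\tag{5}$$

Let $\alpha\in\mathfrak M(Y)$, and write its $q$ as $2^bq'$ with $q'$ odd and $2^i\le q'<2^{i+1}$. Then $\alpha=\theta+r/2^b+t/N$. Here $\theta$ has odd denominator below $2^{i+1}$, $r$ is a residue modulo $2^b$, and $|t|\le2^\tau$ with $\tau=y-b-i\ge0$.

There are $O(n^2)$ pairs $(b,i)$. Fix one, and put $\ell=2i+2\le n/5+2$. The range $[n/4,3n/4]$ contains at least $n/(4\ell)$ disjoint windows of length $\ell$. One of them, $I=[u,u+\ell)$, has $|A\cap I|\le4\varepsilon\ell$. We have
$$\Phi(\alpha)\le\Phi_{[0,b)}(\alpha)\ \Phi_I(2^u\alpha)\ \Phi_{[n-\tau,n)}(2^{n-\tau}\alpha).$$
Only the first factor depends on $r$, and its sum over $r$ is $\ll2^{4b/9}$. The second factor is at most the maximum $m(\theta)$ of $\Phi_I$ within distance $2^{-\ell}$ of $2^u\theta$. The integral of the third factor over $|t|\le2^\tau$ is $\ll2^{4\tau/9}$.

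Doubling permutes the fractions with odd denominator below $2^{i+1}$, so the points $2^u\theta$ are $2^{-\ell}$-separated. Lemma 2.1(c) and (d) give $\sum_\theta m(\theta)\ll2^{\ell/25}\ll2^{4i/9}$. Multiplying the three bounds proves (5).

Let $Y_0$ be the largest power of 2 not exceeding $N^{1/10}$. For $Y=Q,2Q,\dots,Y_0/2$, the set $\mathfrak M(2Y)\setminus\mathfrak M(Y)$ contributes $\ll n^6Y^{-1/18}$, by (4) and (5). The complement of $\mathfrak M(Y_0)$ contributes $\ll n^4N^{-1/20}N^{1/25}$, by (4) and Lemma 2.1(c). ∎

## 4 A nearly constant model of the primes

In this section we identify the rational frequencies that a monomial can detect, and show that there are very few of them. We then build the model from these frequencies alone. Replacing the primes by a bounded function with similar Fourier behavior is the idea of transference (Green, 2005). Here we need the function to be bounded below as well, and the error to be exponentially small.

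Fix a constant $\delta>0$ with $\delta\le\min(10^{-6},\varepsilon/30,c_1/2)$, and let $n$ be large in terms of $\delta$. Put
$$J=\lfloor\delta n\rfloor,\qquad Q=2^J,\qquad n_1=\lfloor n/4\rfloor .$$

### 4.1 Resonant fractions

**Definition (Resonant fraction).** Let $\theta\in\mathbb Q/\mathbb Z$ have odd denominator. An index $j\ge0$ is a *change* of $\theta$ if $\|2^j\theta\|>1/4$. Equivalently, digits $j+1$ and $j+2$ after the binary point of $\theta$ differ. We call $\theta$ *resonant* if it has at most $50J$ changes in $[n_1,2n_1)$. We also put
$$\mathcal N(\theta)=\{\theta+b/Q+t/N:\ b\in\mathbb Z,\ |t|\le2Q\}.$$
This subset of $\mathbb R/\mathbb Z$ has measure $4Q^2/N$. Note that $0$ is resonant, and that $-\theta$ is resonant whenever $\theta$ is.

**Lemma 4.1.**

(a) If $\theta$ is not resonant, then $\Phi\le Q^{-5}$ on $\mathcal N(\theta)$, for every $A$.

(b) If $\theta$ is resonant and $9\nmid a$, then $\theta+a/9$ is not resonant.

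(c) A nonzero resonant fraction has denominator at least $2^{1/(300\delta)}$.

(d) For $1\le i\le J$, at most $4\cdot2^{i/6}$ resonant fractions have denominator below $2^i$.

**Proof.** (a) Let $\alpha\in\mathcal N(\theta)$, and let $j\in[n_1,2n_1)$ be a change of $\theta$. Since $J\le j\le n/2$, we have $\|2^j\alpha\|\ge1/4-o(1)$. Whether or not $j-1\in A$,
$$\sigma_{j-1}(2^{j-1}\alpha)\le\cos\big(\tfrac\pi2\|2^j\alpha\|\big)\le\cos(\pi/8)+o(1)<2^{-1/10}.$$
There are more than $50J$ such factors in $\Phi(\alpha)$.

For (b) and (c), note that $\|2t\|=2\|t\|$ when $\|t\|\le1/4$. So if none of $j,\dots,j+k-1$ is a change of $\theta$, then
$$\|2^j\theta\|\le2^{-k-1}.\tag{6}$$

(b) Suppose that both fractions are resonant. Together they have at most $100J$ changes in $[n_1,2n_1)$, so some four consecutive indices $j,\dots,j+3$ are changes of neither. Then (6) gives $\|2^ja/9\|\le1/16$, which is impossible.

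(c) Let $q>1$ be the denominator, and put $k=\lfloor\log_2q\rfloor$. We have $\|2^j\theta\|\ge1/q$ for all $j$, so by (6) any $k$ consecutive indices include a change. Thus $\lfloor n_1/k\rfloor\le50\delta n$, which gives $k\ge1/(300\delta)$.

(d) Let $\mathcal F$ be the set of fractions with odd denominator below $2^i$, and put $\ell=2i$. Call $\theta\in\mathcal F$ *quiet* if it has at most $\ell/100$ changes in $[0,\ell)$. Distinct members of $\mathcal F$ differ by more than $2^{-\ell}$. Each member is therefore determined by its first $\ell$ digits, and hence by its first digit and its changes in $[0,\ell)$. The binary entropy of $1/100$ is less than $1/12$, so at most $2\cdot2^{i/6}$ members are quiet.

Choose at least $n/(5\ell)$ disjoint windows $[u,u+\ell)$ in $[n_1,2n_1)$. If $\theta\in\mathcal F$ is resonant, then $2^u\theta$ fails to be quiet for at most $5000J/\ell\le n/(10\ell)$ of these $u$. So it is quiet for at least half of them. For each $u$, the map $\theta\mapsto2^u\theta$ is a permutation of $\mathcal F$. Counting the pairs $(\theta,u)$ shows that there are at most twice as many resonant members as quiet ones. ∎

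### 4.2 Constructing the model

**Theorem 4.1.** For every $\eta>0$ there is $c>0$ such that, for all large $n$, there is a real function $g$ on $\{0,\dots,N-1\}$ with the following properties.

(i) $g(x)=0$ for even $x$, and $|g(x)-2|\le\eta$ for odd $x$.

(ii) $\|\vartheta-g\|_{\rm sp}\le2^{-cn}$.

(iii) $\|g-9g\,1_{9\mid x}\|_{\rm sp}\le2^{-cn}$.

**Proof.** Let $\mathcal R$ be the set of resonant fractions with denominator below $Q$. Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$\omega(\alpha)=\sum_{\theta\in\mathcal R}\sum_{b\in\mathbb Z}\psi\Big(\frac NQ\Big(\alpha-\theta-\frac bQ\Big)\Big),\qquad g(x)=\int_0^1S(\alpha)\omega(\alpha)e(-\alpha x)\,d\alpha .$$
The centers $\theta+b/Q$ are distinct and at least $Q^{-4}$ apart, so $0\le\omega\le1$. Both $S$ and $\omega$ are real and even, so $g$ is real. Since $|\mathcal R|\le Q^2$,
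$$\int_0^1|S|\,\omega\ll Q^4.\tag{7}$$

*Property (i).* Put $G(z)=\int_{\mathbb R}\psi(N\beta/Q)e(\beta z)\,d\beta$. Expanding $S$ and $\omega$ gives $g=\sum_{\theta\in\mathcal R}g_\theta$, where
$$g_\theta(x)=Q\sum_{\substack{|y|\le2N\\ y\equiv x\ (\mathrm{mod}\ Q)}}\vartheta(y)\,e(\theta(y-x))\,G(y-x).$$
This vanishes for even $x$. Let $x$ be odd from now on.

The function $G$ is a fixed Schwartz function rescaled to width $N/Q$. Hence $|G|\ll Q/N$, $\int|G'|\ll Q/N$ and $\int|zG'(z)|\,dz\ll1$. Poisson summation gives $\sum_{z\in\mathbb Z}G(z)=1$, and so $\sum_{|y|\le2N}G(y-x)=1+o(1)$.

Apply Fact 3 with $X=2N$ and $P=Q^2$. For primitive $\chi$ of conductor at most $Q^2$, put
$$u_\chi(y)=\big(\vartheta(y)\chi(y)-1_{\chi=1}\big)1_{|y|\le2N}.$$
Splitting at 0, we see that the sum of $u_\chi$ over any interval $I$ has modulus at most $E_\chi(|I|+4N/Q^2)+O(1)$. Partial summation on each side of $x$ gives $\sum_yu_\chi(y)G(y-x)\ll E_\chi+Q/N$. Therefore
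$$\sum_{|y|\le2N}\vartheta(y)\chi(y)G(y-x)=(1+o(1))1_{\chi=1}+O(E_\chi+Q/N).\tag{8}$$
For the exceptional character, the triangle inequality gives $E_\chi\le1+E_1$. So $\sum_\chi E_\chi\ll1$ even when that character is included.

Let $\theta=a/q$ in lowest terms. On the units modulo $qQ$, expand the function $y\mapsto Q\,1_{y\equiv x\ (\mathrm{mod}\ Q)}\,e(ay/q)$ in Dirichlet characters. Gauss sums modulo $q$ have modulus at most $\sqrt q$, so each coefficient has modulus at most $2\sqrt q/\varphi(q)$. Replace each character by the primitive character that induces it. The expansion then remains valid on the support of $\vartheta$, except where $|y|$ divides $q$. Those terms contribute $O(n^2Q^3/N)$. Now (8) gives
$$|g_\theta(x)|\ll\sqrt q/\varphi(q)\ll q^{-1/3}.$$

For $\theta=0$ the trivial character has coefficient 2. The exceptional character does not occur in this case, because a real primitive character whose conductor is a power of 2 has conductor at most 8. Thus
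$$g_0(x)=2+O(e^{-c_2/(2\delta)})+o(1).$$
For the other fractions, Lemma 4.1(c) and (d) give
$$\sum_{\theta\in\mathcal R,\ \theta\ne0}|g_\theta(x)|\ll\sum_{i\ge1/(300\delta)}2^{i/6}\,2^{-i/3}\ll2^{-1/(1800\delta)}.$$
The implied constants do not depend on $\delta$. So (i) holds once $\delta$ is small enough in terms of $\eta$. Fix such a $\delta$.

*Property (ii).* Suppose first that $|A|>\varepsilon n$. Lemma 3.1 bounds $\langle\vartheta,w_A\rangle$. By (7) and Lemma 2.1(a),
$$|\langle g,w_A\rangle|\le\int_0^1|S|\,\omega\,\Phi\ll Q^4N^{-\varepsilon/6}\le Q^{-1}.$$

Now suppose that $|A|\le\varepsilon n$. Since $\vartheta(x)=\int_0^1S(\alpha)e(-\alpha x)\,d\alpha$,
$$|\langle\vartheta-g,w_A\rangle|\le\int_0^1|S|\,(1-\omega)\,\Phi .$$
Lemma 3.2 bounds the part outside $\mathfrak M(Q)$. A point of $\mathfrak M(Q)$ has the form $\theta+b/Q+t/N$, where $\theta$ has odd denominator below $Q$ and $|t|\le Q$. If $\theta$ is resonant, then $\omega=1$ at that point. There are at most $Q^2$ other fractions $\theta$. By Lemma 4.1(a), each of them contributes $\ll N\cdot(Q^2/N)\cdot Q^{-5}$. The total is $\ll n^6Q^{-1/18}$.

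*Property (iii).* We have $9\cdot1_{9\mid x}-1=\sum_{a=1}^8e(-ax/9)$. Hence, for every $A$,
$$|\langle 9g1_{9\mid x}-g,\,w_A\rangle|\le\sum_{a=1}^8\int_0^1|S(\alpha)|\,\omega(\alpha)\,\Phi(\alpha+a/9)\,d\alpha .$$
If $\omega(\alpha)\ne0$, then $\alpha+a/9\in\mathcal N(\theta+a/9)$ for some resonant $\theta$. Lemma 4.1(a) and (b) give $\Phi(\alpha+a/9)\le Q^{-5}$. By (7), the right side is $\ll Q^{-1}$.

Thus (ii) and (iii) hold with any $c<\min(c_3,\delta/18)$. ∎

## 5 Results for the prime function

### 5.1 The lower bound

The argument needs only weak inequalities, and only on two sets of inputs. It adapts the spectral argument of Bruck (1990) to the weights of Theorem 4.1.

**Theorem 5.1.** There is an absolute $c>0$ such that the following holds for all large $n$. Let $p$ be a real polynomial in $x_0,\dots,x_{n-1}$ that is nonzero at some odd integer below $2^n$. Suppose that $p\le0$ at all odd primes below $2^n$, and that $p\ge0$ at all odd multiples of 9 below $2^n$. Then $p$ has at least $2^{cn}$ monomials. In particular,
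$$\pi(P_n)\ge2^{cn},$$
and the same bound holds for the BF that decides square-freeness.

**Proof.** Substituting $x_0=-1$ preserves the values at odd integers and does not increase the number of monomials. So assume that $p\neq0$ has $k$ monomials, none of which contains $x_0$. Scale $p$ by a positive number so that its largest coefficient in modulus, say that of $w_B$, is $\pm1$.

Take $g$ from Theorem 4.1 with $\eta=1$, and put
$$g_9=9g\,1_{9\mid x},\qquad h=18\cdot1_{x\equiv9\ (\mathrm{mod}\ 18)}=(1-x_0)\sum_{a=0}^8e(ax/9).$$
Both functions are supported on the odd multiples of 9, and $g_9\ge h/2\ge0$. Lemma 4.1(a) and (b), with $\theta=0$, give $\|h-(1-x_0)\|_{\rm sp}\le16Q^{-5}$. Together with Theorem 4.1, this gives an absolute $c'>0$ such that, for $\xi=2^{-c'n}$,
$$\|h-(1-x_0)\|_{\rm sp}\le\xi,\qquad\|g_9-\vartheta\|_{\rm sp}\le2\xi .$$

The polynomial $pw_B$ has constant term $\pm1$ and does not involve $x_0$. Hence
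$$\langle h,|p|\rangle\ge|\langle h,pw_B\rangle|\ge1-k\xi .$$
The sign conditions give $\langle g_9,|p|\rangle=\langle g_9,p\rangle$ and $\langle\vartheta,p\rangle\le0$. Therefore
$$\tfrac12(1-k\xi)\le\langle g_9,|p|\rangle\le\langle g_9-\vartheta,\,p\rangle\le2k\xi .$$
So $k\ge1/(5\xi)$, and any $c<c'$ works. The last assertions follow because primes are square-free, while multiples of 9 are neither prime nor square-free. ∎

### 5.2 Degree, 0/1 inputs and parity checks

Sparsity can depend strongly on how the inputs are coded. For primality, passing to the 0/1 coding does not remove the exponential cost.

**Corollary 5.1.** Every sign-representation of $P_n$ has degree $\Omega(n)$. If $P_n$ is the sign of a linear combination of $k$ products of literals $d_j$ and $1-d_j$, then $k\ge2^{\Omega(n)}$. The same holds for square-freeness.

**Proof.** Choose $\gamma>0$ so that fewer than $2^{cn}$ monomials have degree at most $2\gamma n$. Then every $p$ as in Theorem 5.1 has degree above $2\gamma n$. This proves the first claim.

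For the second we use the usual greedy restriction. Set $d_0=1$, and call a surviving product *wide* if it has more than $\gamma n$ unfixed literals. While wide products remain, some literal occurs in at least a $\gamma/2$ fraction of them, and we fix it to 0. No wide product remains after $t\le(2/\gamma)\ln k+1$ steps. Multiply the restricted polynomial by the indicator of the fixed digits. The result satisfies the hypotheses of Theorem 5.1 and has degree at most $\gamma n+t+1$. Thus $t+1>\gamma n$, which gives $\ln k\ge\gamma^2n/2-\gamma$. ∎

**Corollary 5.2.** For every $\eta>0$ there is $c>0$ such that the following holds for all large $n$. Let $W$ be a set of odd integers whose digit vectors form an affine subspace of $\mathbb F_2^n$ of codimension at most $cn$. Then
$$\Big|\sum_{x\in W\text{ prime}}\log x-2|W|\Big|\le2\eta|W| .$$

**Proof.** The moduli of the spectral coefficients of $1_W$ sum to 1. Let $g$ and $c'$ be the function and constant given by Theorem 4.1. Then $|\langle\vartheta-g,1_W\rangle|\le2^{-c'n}$. For $c=c'/2$ this is $o(|W|/N)$, and property (i) completes the proof. ∎

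**Remark.** Bourgain (2015) treated the subspaces obtained by prescribing individual digits, and obtained a relative error $o(1)$ for a fixed $c$. Corollary 5.2 allows arbitrary parity checks, with $c$ depending on the relative error.

### 5.3 The upper bound

Random sampling of monomials (Bruck & Smolensky, 1992) gives only $O(2^n)$ for the prime function. A standard halving argument from discrepancy theory (see Reis & Rothvoss, 2022) does better.

**Theorem 5.2.** A BF that is True on $s\ge1$ inputs has threshold density $O(s\log(2+N/s))$. In particular, $\pi(P_n)=O(2^n\log n/n)$.

**Proof.** Let $F$ be the 0/1 indicator of the True inputs. By Parseval and Cauchy–Schwarz, the moduli of its spectral coefficients sum to some $B\le\sqrt s$. If $k$ is a large enough power of 2, then $F$ is uniformly within $1/8$ of $B$ times an average of $k$ signed monomials, with repetitions allowed.

Group these into pairs $u_i,u_i'$, and apply Fact 4 to the vectors $(u_i-u_i')/2$. Keep $u_i$ or $u_i'$ according to the sign obtained. This halves $k$ and changes the approximation by $O\big(\sqrt{s\log(2+N/k)/k}\big)$ at every input. These errors decrease geometrically as $k$ grows, so their sum is dominated by the last step. We can therefore continue until $k=O(s\log(2+N/s))$ while keeping the total change below $1/8$.

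If $\tilde F$ is the final approximation, then $\frac12-\tilde F$ sign-represents the BF. For $P_n$, Chebyshev's estimate shows that $s$ has order $N/n$. ∎

## 6 Conclusion

We have shown that a higher-order neuron needs exponentially many input lines to recognize the $n$-bit primes, whatever its weights and in either of the usual codings. So the sparse representations found in low dimensions cannot continue into a subexponential family. The observed proportion of about one tenth of the monomials is not the limiting behavior of the density either, since the true proportion tends to zero. The lower bound rests on the scarcity of resonant fractions, which makes the primes look nearly uniform on the odd integers to every nonnegative sparse polynomial.

The constant $c$ that the proof provides is very small, and we have not determined the correct exponent. It would be interesting to know whether $\pi(P_n)=2^{n-o(n)}$. It would also be interesting to extend Theorem 5.1 from monomials to arbitrary majority gates. Such gates can be combined to test divisibility by small numbers, so the multiples of 9 could no longer imitate the primes.
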